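\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\pp}{\mathsf p}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tc}{t_{\mathrm{cov}}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Minimax Run Lengths for Covariance Estimation\\ in a Bayesian Clustering Diagnostic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In Bayesian clustering, a Markov chain sampler can be checked by comparing its visits to $K$ selected allocations with their unnormalized posterior probabilities. The Hotelling statistic of Asgharian, Lysy and Partovi Nia does so with a covariance estimator that is consistent when the chain and $K$ are fixed. We determine how long a run is needed to estimate this covariance. For any finite irreducible chain whose stationary law is known up to a constant, a new estimator recovers the asymptotic variances of all contrasts simultaneously, with error at most $\eps$ times the sum of the asymptotic and stationary variances and with probability $1-\alpha$, from
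$O\big(\tc+\{\Lambda+\Delta\log(1/\alpha)\}/\eps^2\big)$
visits to the selected states. Here $\tc$, $\Lambda$ and $\Delta$ are the cover time, Matthews bound and largest commute time of the additive reversibilization of the chain watched on those states. For small $\eps$ and $\alpha$, this order is minimax for the watched chain, over all chains whose Dirichlet form lies within a factor of eight of any given one. Under a nondegeneracy condition satisfied by lazy chains and random-scan Gibbs samplers, a modified Hotelling statistic is asymptotically chi-square whenever the number of visits far exceeds $\tc$, with no further restriction on $K$.

\smallskip
\noindent\emph{Keywords:} Bayesian clustering, Markov chain Monte Carlo, asymptotic covariance, cover time, Hotelling statistic.
\end{abstract}

\section{Introduction}

Bayesian clustering treats the partition of a data set as an unknown parameter. The posterior lives on a finite but enormous set and is usually explored by Markov chain Monte Carlo (MCMC), with moves that relabel single observations or split and merge clusters~\cite{JN}. Such samplers can be slow, so their output has to be checked. For conjugate models, the posterior odds of any two allocations are known exactly. Asgharian, Lysy and Partovi Nia~\cite{ALP} compare these odds with the observed frequencies of $K$ cells through a Hotelling statistic. Building on regenerative simulation~\cite{MTY,HJPR}, their main theorem shows that a sample covariance of regeneration tours is consistent, and a $\chi^2_{K-1}$ limit follows. Both statements concern a fixed chain and a fixed $K$. They leave open how long the run must be before the estimated matrix can safely be inverted.

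Multivariate output analysis has since advanced considerably. Strong consistency is known for batch means~\cite{VFJ}, regenerative methods have been studied through strong invariance principles~\cite{BV}, and dimension-dependent guarantees are available under drift and minorization conditions~\cite{PYZ}. For finite chains, the spectral gap $\gamma$ of a reversible chain can be estimated to constant relative accuracy in about $1/(\mu_{\min}\gamma)$ steps, up to logarithms, where $\mu_{\min}$ is the smallest stationary probability~\cite{Hsu}. The transition matrix can be learned row by row once every state has been visited often enough~\cite{CDL}, or without mixing assumptions under a weaker loss~\cite{BKW}. There is also a sequential test of a prescribed stationary law which is optimal as its level tends to zero~\cite{Sethi}. Inverting a covariance matrix, however, calls for small \emph{relative} error in every direction. To our knowledge, the run length needed for this has not been determined.

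In this paper we find that run length up to absolute constants, when the stationary law is known up to normalization and the error is measured against the sum of the asymptotic and stationary variances. Theorem~\ref{thm:upper} gives a finite-sample guarantee for a new estimator, valid for every irreducible chain. Theorem~\ref{thm:lower} gives, for small error and failure probability, a matching minimax lower bound in a neighborhood of every Dirichlet form. At fixed accuracy and confidence, the answer is the cover time of the reversibilized chain on the monitored states. Corollary~\ref{cor:hot} extends the chi-square calibration to growing $K$ under a nondegeneracy condition. A change of estimator is unavoidable: in one of our examples the estimator of~\cite{ALP} is singular until order $K^2$ steps have been taken, while order $K\log K$ steps suffice.

Our arguments draw on several earlier ideas. Collecting a fixed number of transitions from each state follows~\cite{CDL}. The norm in which we approximate a nonreversible generator comes from~\cite{Cohen}. Rebalancing a random flow by an electrical current, and bounding the resulting variance by a resistance diameter, are used for graph sparsification in~\cite{JSSTZ}; nested resistance partitions appear in~\cite{PSZZ}. Our splitting of a random matrix into a near-diagonal part and a remainder is in the spirit of~\cite{LvHY}. Cover times enter through~\cite{KKLV,DLP,Lupu,Zhai}, and the lower bound also uses~\cite{MSS}.

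Section~\ref{sec:bc} describes the setting. Section~\ref{sec:diag} defines the estimator and states the results, and Section~\ref{sec:ill} works through three examples. Section~\ref{sec:disc} discusses limitations. The proofs are in Appendix~\ref{app}.

\section{Bayesian Clustering}\label{sec:bc}

Let $S_M$ be the set of the $M$ possible allocations of the data to clusters. When the cluster parameters can be integrated out, the product of the prior and the marginal likelihood is a computable weight $\pi_x>0$ for each $x\in S_M$. The posterior is $\Pi_x=\pi_x/Z$, with $Z$ unknown. Let $\{X_t\}$ be an irreducible Markov chain on $S_M$ with stationary law $\Pi$. Nothing else about the model will be used.

Fix a set $A\subseteq S_M$ of $K\ge2$ monitored states and a state $\delta\in A$. The choice recommended in~\cite{ALP} is the $K$ most probable allocations. Deleting from the trajectory all states outside $A$ leaves the \emph{watched chain} $W_0,W_1,\dots$, an irreducible Markov chain on $A$. Its transition matrix $P$ is unknown, since it involves all excursions outside $A$. Its stationary law is known:
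\[
\mu_x=\pi_x\Big/\sum_{y\in A}\pi_y .
\]
Time is counted in steps of the watched chain unless stated otherwise.

\section{Convergence Diagnostic}\label{sec:diag}

\subsection{Preliminaries}

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Let $\cH$ be the space of functions on $A$ vanishing at $\delta$, identified with $\R^{K-1}$.

Successive visits to $\delta$ cut the trajectory into independent, identically distributed tours. A tour visits $x$ on average $\mu_x/\mu_\delta$ times, so the vectors $Y_r\in\cH$ given by
\[
Y_r(x)=\frac{\#\{\text{visits to $x$ in tour $r$}\}}{\mu_x}-\frac1{\mu_\delta}
\]
are centered. The matrix to be estimated is
\[
\Sigma=\mu_\delta\var(Y_1).
\]
For $a\in\R^{K-1}$, put $a_\delta=-\sum_{x\ne\delta}a_x$ and $g_a(x)=a_x/\mu_x$. Every $\mu$-centered function on $A$ has this form. The sum of $g_a$ over tour $r$ is $a^\top Y_r$, so $a^\top\Sigma a$ is the asymptotic variance of $g_a(W_t)$. Define the known matrix $V$ by $a^\top Va=\var_\mu(g_a)$.

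When the cells of~\cite{ALP} are the states of $A$, the covariance matrix in their main theorem assigns to the contrast $a$ the variance $\mu_\delta Z^{-2}a^\top\Sigma a$. Their Hotelling statistic depends on that matrix only through contrasts. Thus $\Sigma$ is the same target, up to scale.

Let $L=[\mu_x(I-P)_{xy}]_{x,y\ne\delta}$. The function $h=L^{-1}a\in\cH$ solves $(I-P)h=g_a$ off $\delta$, and also at $\delta$ because both sides are centered. The martingale differences $\xi_s(h)=h(W_{s+1})-Ph(W_s)$ have conditional variance $v_h(W_s)$, where $v_h=P(h^2)-(Ph)^2$, and
\begin{equation}\label{eq:mart}
\sum_{s<t}\xi_s(h)=\sum_{s<t}g_a(W_s)+h(W_t)-h(W_0).
\end{equation}
Applying this to one tour gives
$a^\top\Sigma a=\mu(v_h)=\mu(h^2)-\mu((h-g_a)^2)=2a^\top h-a^\top Va$.
This is the classical formula
\begin{equation}\label{eq:sigma}
\Sigma+V=L^{-1}+L^{-\top}.
\end{equation}

We call a symmetric matrix $\hat\Sigma$ \emph{$\eps$-accurate} if
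\begin{equation}\label{eq:acc}
|a^\top(\hat\Sigma-\Sigma)a|\le\eps\,a^\top(\Sigma+V)a\qquad\text{for all }a\in\R^{K-1}.
\end{equation}
The term $V$ allows for chains with singular $\Sigma$. If
\begin{equation}\label{eq:nondeg}
\Sigma\succeq\lambda V\quad\text{for some }\lambda>0,
\end{equation}
then \eqref{eq:acc} gives relative error at most $(1+1/\lambda)\eps$ for every contrast. Condition~\eqref{eq:nondeg} holds if $P_{xx}\ge\lambda$ for all $x$, since then $v_h\ge\lambda g_a^2$. It holds with $\lambda=1$ if $\{X_t\}$ is reversible with nonnegative spectrum, as is any random-scan Gibbs sampler. Indeed, asymptotic variances of such chains dominate stationary ones, and for $g_a$ extended by zero these equal $\Pi(A)a^\top\Sigma a$ and $\Pi(A)a^\top Va$.

For a function $f$ on $A$, a function $b$ on $A\times A$ and a matrix $F$, write
\[
\nabla f(x,y)=f(y)-f(x),\qquad \bar f(x,y)=\frac{f(x)+f(y)}2,\qquad F[b]=\sum_{x,y}F(x,y)b(x,y).
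\]
Let $Q(x,y)=\mu_xP_{xy}$. Stationarity says that $Q[\nabla f]=0$ for all $f$. For $f,h\in\cH$,
\begin{equation}\label{eq:L}
f^\top Lh=\tfrac12Q[\nabla f\,\nabla h]-Q[\bar f\,\nabla h].
\end{equation}
The last term is antisymmetric in $(f,h)$ because $\bar f\nabla h+\bar h\nabla f=\nabla(fh)$. Hence $f^\top Lf$ equals the Dirichlet form $\cE(f)=\frac12Q[(\nabla f)^2]$.

The \emph{additive reversibilization} $\bar P_{xy}=\{Q(x,y)+Q(y,x)\}/(2\mu_x)$ has the same Dirichlet form, and equals $P$ if $P$ is reversible. Its mean commute time between $x$ and $y$ is the effective resistance~\cite{LP}
\begin{equation}\label{eq:kappa}
\kappa(x,y)=\max\{(f(x)-f(y))^2:\cE(f)=1\}.
\end{equation}
Both $\kappa$ and $\sqrt\kappa$ are metrics. Let $\tc$ be the expected time for $\bar P$ to visit all of $A$ from the worst starting state, and put
\[
\Delta=\max_{x,y}\kappa(x,y),\qquad
\Lambda=\max_{B\subseteq A,\ |B|\ge2}\ \log_2|B|\cdot\min_{x\ne y\in B}\kappa(x,y).
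\]
The quantity $\Lambda$ is the commute-time form of Matthews' lower bound on the cover time. One has $\Delta\le\Lambda\le C\tc$ and $\tc\le C\Delta\log K$; see~\cite{KKLV,DLP}.

\subsection{Diagnostic Tool}

We estimate $L$ through~\eqref{eq:L} and substitute in~\eqref{eq:sigma}. Given $W_0,\dots,W_n$, assign to state $x$ the quota $m_x=\lceil n\mu_x/3\rceil$. Let $F_1(x,y)$ be $\mu_x$ times the fraction of the first $m_x$ visits to $x$ that are followed by $y$. Define $F_2$ in the same way from the next $m_x$ visits.

Unlike $Q$, the matrix $F_2$ need not have equal inflow and outflow at each state. To restore this balance, let $\theta\in\cH$ solve the linear system
\[
F_1[\nabla\theta\,\nabla\psi]=F_2[\nabla\psi]\qquad\text{for all }\psi\in\cH .
\]
Define $\hat L$ and $\hat\Sigma_n$ by
\begin{equation}\label{eq:est}
\begin{split}
f^\top\hat Lh&=\tfrac12F_1[\nabla f\,\nabla h]-F_2[\bar f\,\nabla h]+F_1[\bar f\,\nabla h\,\nabla\theta],\qquad f,h\in\cH,\\
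\hat\Sigma_n&=\hat L^{-1}+\hat L^{-\top}-V .
\end{split}
\end{equation}
If a quota is unfilled at time $n$, or one of the linear systems is singular, set $\hat\Sigma_n=V$. The estimator uses only the watched trajectory and $\mu$. Its accuracy is governed by
\[
n_*(\eps,\alpha)=\tc+\frac{\Lambda+\Delta\log(1/\alpha)}{\eps^2}.
\]

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. For every irreducible $P$ on $K\ge2$ states with stationary law $\mu$, every initial state, and all $\eps,\alpha\in(0,1)$, if $n\ge Cn_*(\eps,\alpha)$ then $\hat\Sigma_n$ is $\eps$-accurate with probability at least $1-\alpha$.
\end{theorem}

Let $\cN(P)$ be the set of chains on $A$ with stationary law $\mu$ whose Dirichlet form lies between $\cE/8$ and $\cE$. It contains $P$. By~\eqref{eq:kappa} and fact (F1) in the appendix, $n_*$ varies over $\cN(P)$ by at most an absolute factor. So Theorem~\ref{thm:upper} holds uniformly on $\cN(P)$, with $n_*$ computed from $P$. None of the three terms of $n_*$ can be improved.

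\begin{theorem}\label{thm:lower}
There are absolute constants $c,\eps_0>0$ with the following property. Let $P$ be irreducible on $K\ge2$ states, $0<\eps\le\eps_0$ and $0<\alpha\le1/8$. Consider any estimator based on $W_0=\delta,W_1,\dots,W_n$, which may depend on $\mu$ and $P$. Suppose it is $\eps$-accurate with probability at least $1-\alpha$ under every reversible chain in $\cN(P)$ whose holding probabilities are at least $1/2$. Then $n\ge c\,n_*(\eps,\alpha)$.
\end{theorem}

To obtain a diagnostic, let $Y_1,\dots,Y_R$ come from the first $R=\lceil n\mu_\delta\rceil$ tours that begin at or after time $n$, and set
\begin{equation}\label{eq:T}
T_n^2=K-1+\frac{\mu_\delta}{R}\sum_{r\ne s}Y_r^\top\hat\Sigma_n^{-1}Y_s ,
\end{equation}
with a pseudoinverse if necessary. This is the Hotelling form $R\mu_\delta\bar Y^\top\hat\Sigma_n^{-1}\bar Y$ with the sum of its diagonal terms replaced by $K-1$. Removing diagonal terms is a familiar device in high-dimensional testing~\cite{CQ}.

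\begin{corollary}\label{cor:hot}
Consider any sequence of chains, monitored sets and run lengths such that \eqref{eq:nondeg} holds with a fixed $\lambda>0$ and $n/\tc\to\infty$. Then, whether or not $K$ stays bounded,
\[
\sup_{z\in\R}\big|\Pr(T_n^2\le z)-\Pr(\chi^2_{K-1}\le z)\big|\to0 .
\]
\end{corollary}

All three results are proved in Appendix~\ref{app}.

\subsection{Practical Considerations}

The initial state in Theorem~\ref{thm:upper} is arbitrary. One may therefore choose $A$ and $\delta$ from an earlier part of the same run and apply the theorem conditionally. Computing $\hat\Sigma_n$ takes $O(n+K^3)$ operations.

If $\{X_t\}$ starts in $A$, then $n$ watched steps take at most $(n+\Delta)/\Pi(A)$ iterations on average. Indeed, by~\eqref{eq:mean} below, $x$ is visited on average at most $\mu_x(n+\Delta)$ times, and the mean return times to $A$ have $\mu$-average $1/\Pi(A)$ by Kac's formula. The sampler does not have to cover $S_M$.

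The main theorem of~\cite{ALP} allows arbitrary functions on $S_M$. Taking $A=S_M$ in Theorem~\ref{thm:upper} treats all of them at once, but $\tc$ then refers to the whole space.

\section{Illustration}\label{sec:ill}

We compare run lengths at a fixed small $\eps$ and $\alpha$. In the first two examples $A=S_M$, and the posterior probabilities are within a constant factor of one another.

\subsection{Ambiguous Observations}

Suppose that each of $d$ observations may belong to either of two clusters, so that $K=2^d$, and run the random-scan Gibbs sampler. Its Dirichlet form is comparable to that of the simple random walk on the hypercube. Hence $\kappa(x,y)\asymp K$ for $x\ne y$, and $\Lambda\asymp\tc\asymp K\log K$. By Theorem~\ref{thm:upper}, order $K\log K$ steps suffice.

The estimator of~\cite{ALP} is a sum of one rank-one matrix per tour. It is singular on contrasts until $K-1$ tours are complete, which takes $(K-1)/\mu_\delta\asymp K^2$ steps on average.

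\subsection{A Moving Boundary}

Suppose that ordered observations are split at one of $K$ positions, and a lazy Metropolis sampler moves the boundary by one position at a time. Then $\kappa(x,y)\asymp K|x-y|$ and $\Delta\asymp\Lambda\asymp\tc\asymp K^2$. Order $K^2$ steps suffice, with no logarithmic factor.

Nonoverlapping batch means need order $K^3$ steps at least. The bounded function $x/K$ has asymptotic variance of order $K^2$, and its batch means estimate is at most a constant times the batch length. So the batches must have length of order $K^2$ or more, and full rank requires $K$ of them. The scale $1/(\mu_{\min}\gamma)$ of~\cite{Hsu}, where $\mu$ is not assumed known, is also $K^3$ here.

\subsection{A Nonreversible Sampler}

The cover time of $\bar P$ cannot be replaced by that of $P$. Let $P$ stay put or advance one position around a cycle, each with probability $1/2$. It covers the cycle in $O(K)$ steps, while $\Delta\asymp K^2$. Take $x,y$ with $\kappa(x,y)=\Delta$ and put $w=1/(100\Delta)$. Form $P_1$ by adding $w$ to $Q(x,y)$ and $Q(y,x)$ at the expense of the holding probabilities. It too has cover time $O(K)$. For $n\le\Delta$, \eqref{eq:mean} shows that the two chains can be coupled to agree with probability at least $1-2w(n+\Delta)\ge0.96$.

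Define $b$ by $b^\top f=f(x)-f(y)$. Then $L_1=L+wbb^\top$, and
\[
a^\top(L^{-1}-L_1^{-1})a=\frac{w\,(b^\top L^{-1}a)(b^\top L^{-\top}a)}{1+w\,b^\top L^{-1}b}.
\]
We have $a^\top L^{-1}a=\cE(L^{-1}a)=\cE(L^{-\top}a)$. By~\eqref{eq:kappa}, both linear functionals of $a$ in the numerator have norm $\sqrt\Delta$ relative to this quadratic form, and $0\le b^\top L^{-1}b\le\Delta$. Their product therefore has absolute value at least $\Delta/2$ at some unit vector. Thus $a^\top(\Sigma+V)a$ changes by a fraction at least $1/202$ for some $a$. Any estimator that is accurate for both chains needs more than $\Delta$ steps.

\section{Discussion}\label{sec:disc}

We have replaced the consistency theorem of~\cite{ALP} by a finite-sample guarantee whose order is minimax on every class $\cN(P)$, for small $\eps$ and $\alpha$. The known posterior odds serve twice: they define the frequencies being tested, and they weight the transition counts in the covariance estimator.

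Some limitations remain. The constants are not explicit, and the quotas and sample splitting discard data. The lower bound concerns estimators based on the watched chain, and it is a statement about $\cN(P)$, so a smaller model with known allowed moves may admit shorter runs. Corollary~\ref{cor:hot} calibrates the diagnostic for a correct sampler and makes no claim about power. As in~\cite{ALP}, agreement on $A$ says nothing about posterior mass that the sampler has never found.

\appendix
\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:lower} and Corollary~\ref{cor:hot}}\label{app}

\subsection{Results Used}

Besides the classical inequalities of Freedman, Rosenthal and Bretagnolle--Huber, and Gaussian concentration, we use the following facts. For a metric $d$ on $A$, let
$\gamma_p(d)=\inf\max_x\sum_{j\ge0}2^{j/p}d(x,T_j)$,
where the infimum is over sets $T_j\subseteq A$ with $|T_0|=1$ and $|T_j|\le2^{2^j}$. The \emph{free field} of a reversible chain is the centered Gaussian vector $\varphi$ with $\varphi_\delta=0$ and $\E(\varphi_x-\varphi_y)^2=\kappa(x,y)$.

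\begin{itemize}
\item[(F1)] \cite[Theorem 1.9 and Theorem (MM)]{DLP}. For an irreducible reversible chain, $\tc\asymp\gamma_2(\sqrt\kappa)^2\asymp(\E\max_x\varphi_x)^2$, with absolute constants.

\item[(F2)] \cite[Theorem 3.5]{Dirksen}. Suppose that $\Pr\{|U_x-U_y|>\sqrt u\,d_2(x,y)+u\,d_1(x,y)\}\le2e^{-u}$ for all $x,y$ and $u>0$, where $d_1,d_2$ are metrics. Then for $u\ge1$, with probability at least $1-e^{-u}$,
\[
\max_{x,y}|U_x-U_y|\le C\{\gamma_2(d_2)+\gamma_1(d_1)+\sqrt u\max d_2+u\max d_1\}.
\]

\item[(F3)] Let $\Xi=\sum_i\Xi_i$ be a sum of independent centered $d\times d$ matrices with $\|\Xi_i\|\le b$. Suppose that $\sum_i\E\,\Xi_i^\top\Xi_i$ and $\sum_i\E\,\Xi_i\Xi_i^\top$ have norm at most $v$. Then \cite[Theorem 6.1.1]{Tropp} and Talagrand's inequality~\cite{KR} give, respectively,
\begin{align*}
\Pr\{\|\Xi\|>C(\sqrt{vu}+bu)\}&\le2de^{-u},\\
\Pr\{\|\Xi\|>2\E\|\Xi\|+C(\sqrt{vu}+bu)\}&\le e^{-u}.
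\end{align*}

\item[(F4)] \cite[Theorem 5.1.1]{Tropp}. If $H$ is a sum of independent positive semidefinite $d\times d$ matrices of norm at most $b$, then $\E\|H\|\le2\|\E H\|+b\log d$.

\item[(F5)] \cite[Corollary 1.5]{MSS}. If $\sum_iu_iu_i^\top=I$ and $\|u_i\|^2\le\omega$, the indices can be split into two sets, on each of which $\|\sum u_iu_i^\top\|\le(2^{-1/2}+\sqrt\omega)^2$.

\item[(F6)] \cite[Theorem 3.1]{Zhai}; see also~\cite{Lupu}. Run an irreducible reversible chain from $\delta$, each step lasting an independent unit exponential time. The local time at $x$ is the time spent there divided by $\mu_x$. When the local time at $\delta$ reaches $z$, the vector of local times is stochastically dominated by $\big(\frac12\max\{\varphi_x+\sqrt{2z},0\}^2\big)_{x\in A}$.
\end{itemize}

\subsection{Filling the Quotas}

Generate the chain from independent infinite lists, one for each state $x$, of independent draws from $P(x,\cdot)$. Each visit to $x$ uses the next entry of its list. Define $F_1$ and $F_2$ from the first $2m_x$ entries of the lists. They are independent, and they agree with the observed matrices whenever the quotas are filled.

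Let $\ell_x(t)=\#\{s<t:W_s=x\}/\mu_x$, so that $\sum_x\mu_x\ell_x(t)=t$. Since $\cE(\one_x)\le\mu_x$, \eqref{eq:kappa} gives $1/\mu_x\le\Delta$.

For $x\neq y$, let $h=h_{xy}\in\cH$ solve $(I-P)h=\one_x/\mu_x-\one_y/\mu_y$. By the maximum principle, $h$ is largest at $x$ and smallest at $y$. Also $\cE(h)=h(x)-h(y)\le\{\kappa(x,y)\cE(h)\}^{1/2}$. Hence
\begin{equation}\label{eq:osc}
\max h_{xy}-\min h_{xy}=\cE(h_{xy})\le\kappa(x,y).
\end{equation}
For an integrable stopping time $\sigma$ and any initial state, \eqref{eq:mart} now gives
\begin{equation}\label{eq:mean}
\E\ell_x(\sigma)\le\E\ell_y(\sigma)+\Delta,\qquad \E\ell_x(\sigma)\le\E\sigma+\Delta .
\end{equation}
The second bound is the $\mu$-average of the first over $y$.

\begin{lemma}\label{lem:quota}
If $u\ge1$ and $n\ge C(\tc+\Delta u)$, all quotas are filled by time $n$ with probability at least $1-e^{-u}$.
\end{lemma}

\begin{proof}
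Let $\sigma$ be the first time at which $\max_x\ell_x\ge n-\Delta$. Then $\max_x\ell_x(\sigma)\le n$, and so $\sigma\le n$. Put $U_x=\sum_{s<\sigma}\xi_s(h_{x\delta})$ and $U_\delta=0$, so that $U_x-U_y=\sum_{s<\sigma}\xi_s(h_{xy})$. By~\eqref{eq:osc}, this martingale has increments bounded by $\kappa(x,y)$. Its predictable variation is at most $n\mu(v_{h_{xy}})\le2n\cE(h_{xy})\le2n\kappa(x,y)$.

By Freedman's inequality, (F2) applies with $d_2=C\sqrt{n\kappa}$ and $d_1=C\kappa$. The definition of $\gamma_p$ gives $\gamma_1(\kappa)\le\gamma_2(\sqrt\kappa)^2$. Put $t_0=\tc+\Delta u$. By (F1), \eqref{eq:mart} and \eqref{eq:osc}, with probability at least $1-e^{-u}$,
\[
\min_x\ell_x(\sigma)\ge n-2\Delta-C(\sqrt{nt_0}+t_0).
\]
If $n/t_0$ is large enough, the right side is at least $2n/3+2\Delta\ge2m_x/\mu_x$.
\end{proof}

\subsection{A Matrix Inequality}

A direct application of (F3) would lead to $\Delta\log K$ in place of $\Lambda$. The next lemma avoids this loss by treating the scales of $\kappa$ separately.

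\begin{lemma}\label{lem:matrix}
Give $\cH$ an inner product, and let $\nu$ be a nonnegative matrix, such that $\cE(f)\le2\|f\|^2$ and $\nu[(\nabla f)^2]\le6\|f\|^2$ for all $f\in\cH$. Put
\[
\Gamma(f,h)=\sum_{x,y}\nu(x,y)\{f(x)^2+f(y)^2\}\,\nabla h(x,y)^2 .
\]
Let $\Psi_e$, $e\in A\times A$, be bilinear forms on $\cH$, either all symmetric or all antisymmetric. Suppose that for all $f,h\in\cH$ there is $\phi_{f,h}\in\cH$ such that
\begin{enumerate}
\item[(i)] $\sum_eQ(e)\Psi_e(f,h)^2\le2\Gamma(f,h)$;
\item[(ii)] $|\Psi_e(f,h)|\le2\|f\|_\infty\|h\|_\infty+2\|\phi_{f,h}\|_\infty$ for all $e$;
\item[(iii)] $\langle\phi_{f,h},\psi\rangle^2\le\|h\|^2\,\Gamma(f,\psi)$ for all $\psi\in\cH$.
\end{enumerate}
Let $F$ have the law of $F_1$, and put $\Xi=\sum_e(F-Q)(e)\Psi_e$. If $u\ge1$ and $n\ge\Lambda+\Delta u$, then with probability at least $1-e^{-u}$ its operator norm satisfies
\[
\|\Xi\|\le C\sqrt{(\Lambda+\Delta u)/n}.
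\]
\end{lemma}

\begin{proof}
Identify forms with operators by $\Xi(f,h)=\langle f,\Xi h\rangle$, and let $\top$ denote the adjoint. We have $\Xi=\sum_i\Xi_i$, with one independent term for each list entry. An entry $y$ in the list of $x$ contributes $(\mu_x/m_x)(\Psi_{(x,y)}-\E\Psi_{(x,y)})$. Since $\mu_x/m_x\le3/n$ and $\Xi_i^\top=\pm\Xi_i$, (i) gives
\begin{equation}\label{eq:var}
\sum_i\E\,\Xi_i(f,h)^2\le\frac6n\min\{\Gamma(f,h),\Gamma(h,f)\}.
\end{equation}

\emph{Step 1: nested subspaces.}
For $j\ge0$ put $\rho_j=2^{-j}\Lambda$. Let $A_j\ni\delta$ be a maximal set whose points are at $\kappa$-distance greater than $\rho_j$ from one another. Then $A_0=\{\delta\}$, $|A_j|\le2^{2^j}$, and every state is within $\rho_j$ of $A_j$. By~\eqref{eq:kappa}, a function $f$ vanishing on $A_j$ satisfies $\|f\|_\infty^2\le2\rho_j\|f\|^2$. So any orthonormal family $(f_k)$ vanishing on $A_j$ satisfies
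\begin{equation}\label{eq:basis}
\sum_kf_k(x)^2\le2\rho_j,\qquad\sum_k\Gamma(f_k,h)\le24\rho_j\|h\|^2 .
\end{equation}

Set $\cV_0=\cH$. Given $\cV_j$, let $(\psi_l)$ be an orthonormal basis of $\cV_j^\perp$, and put
\[
d_j=1+\dim\cV_j^\perp,\qquad q_j(f)=\sum_l\Gamma(f,\psi_l),\qquad\eta_j=4^{-j}\Lambda/d_j .
\]
By~\eqref{eq:basis} at level $0$, the nonnegative quadratic form $q_j$ has trace at most $24\Lambda d_j$. At most $24\cdot4^jd_j^2$ of its eigenvalues therefore exceed $\eta_j$. Let $\cV_{j+1}$ consist of the functions in $\cV_j$ that vanish on $A_{j+1}$ and are orthogonal to the corresponding eigenvectors. Then
\begin{equation}\label{eq:q}
q_j(f)\le\eta_j\|f\|^2\qquad\text{for }f\in\cV_{j+1}.
\end{equation}
Counting constraints gives $d_{j+1}\le d_j+2^{2^{j+1}}+24\cdot4^jd_j^2$. Hence
\[
2^{-j-1}\log_2d_{j+1}\le\max\{1,2^{-j}\log_2d_j\}+(2j+5)2^{-j-1},
\]
and so $\log d_j\le C2^j$. For large $j$ we have $A_j=A$ and $\cV_j=\{0\}$. Let $\pp_{\ge j}$ be the orthogonal projection onto $\cV_j$, and put $\pp_{<j}=I-\pp_{\ge j}$ and $\pp_j=\pp_{\ge j}-\pp_{\ge j+1}$.

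\emph{Step 2: bounds at each scale.}
Summing~\eqref{eq:var} over orthonormal bases, and using~\eqref{eq:basis} and~\eqref{eq:q}, gives
\begin{equation}\label{eq:V}
\Big\|\sum_i\E\,\Xi_i^\top\pp_{\ge j}\Xi_i\Big\|\le\frac{C\rho_j}n,\qquad
\sum_i\E\|\pp_{<j}\Xi_ih\|^2\le\frac{6\eta_j}n\|h\|^2\quad(h\in\cV_{j+1}).
\end{equation}
We also claim that
\begin{equation}\label{eq:B}
\|\pp_{\ge j}\Xi_i\pp_{\ge j}\|\le C\rho_j/n .
\end{equation}
Take unit vectors $f,h\in\cV_j$ and write $\phi=\phi_{f,h}$. By (ii), it suffices to show that $\|\phi\|_\infty\le C\rho_j$. By (iii) and~\eqref{eq:basis}, $\|\phi\|^2\le24\rho_j$, which settles $j=0$. For $j\ge1$, (iii) and~\eqref{eq:q} give $\|\pp_{<j-1}\phi\|^2\le q_{j-1}(f)\le\eta_{j-1}$. Therefore
\[
\|\phi\|_\infty\le\|\pp_{\ge j-1}\phi\|_\infty+\|\pp_{<j-1}\phi\|_\infty
\le\sqrt{48\rho_{j-1}\rho_j}+\sqrt{2\Lambda\eta_{j-1}}\le C\rho_j .
\]
Since $\|f\|_\infty^2\le2\Delta\|f\|^2$ on all of $\cH$, the first bound in~\eqref{eq:V} and the bound~\eqref{eq:B} hold at $j=0$ with $\Delta$ in place of $\rho_0$. By the second inequality in (F3), it remains to prove that $\E\|\Xi\|\le C\sqrt{\Lambda/n}$.

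\emph{Step 3: blocks near the diagonal.}
Let $D_j=(\pp_j+\pp_{j+1})\Xi(\pp_j+\pp_{j+1})$. Then
\[
\Big\|\sum_{|j-k|\le1}\pp_j\Xi\pp_k\Big\|\le3\max_j\|D_j\|.
\]
The operator $D_j$ acts in dimension at most $d_{j+2}\le\exp(C2^j)$. For $s\ge1$, apply the first inequality in (F3) with $v=b=C\rho_j/n$ and with deviation parameter a large multiple of $2^js$. As $2^j\rho_j=\Lambda\le n$, we obtain
\[
\Pr\{\|D_j\|>Cs\sqrt{\Lambda/n}\}\le\exp(-2^js).
\]
Summing over $j$ and integrating over $s$ gives $\E\max_j\|D_j\|\le C\sqrt{\Lambda/n}$.

\emph{Step 4: the remaining blocks.}
These add up to $G\pm G^\top$, where
\[
G=\sum_iG_i,\qquad G_i=\sum_{j\ge0}\pp_j\Xi_i\pp_{\ge j+2}=\sum_{j\ge1}G_{ij},\qquad G_{ij}=\pp_{<j}\Xi_i\pp_{j+1}.
\]
Since the projections $\pp_j$ are mutually orthogonal,
\[
GG^\top=H+\sum_{j\ge1}J_j,\qquad H=\sum_iG_iG_i^\top,\qquad J_j=\sum_{i\ne i'}G_{ij}G_{i'j}^\top .
\]

As $H$ is positive semidefinite, $\|H\|=\|\sum_jH^{1/2}\pp_jH^{1/2}\|\le\sum_j\|\pp_jH\pp_j\|$. The operator
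$\pp_jH\pp_j=\sum_i\pp_j\Xi_i\pp_{\ge j+2}\Xi_i^\top\pp_j$
acts in dimension at most $d_{j+1}$. Its mean has norm at most $C\rho_j/n$ by~\eqref{eq:V}, and its summands have norm at most $C\rho_j^2/n^2$ by~\eqref{eq:B}. By (F4),
\[
\E\|\pp_jH\pp_j\|\le C\rho_j/n+C2^j\rho_j^2/n^2\le C\rho_j/n .
\]

In $J_j$, terms belonging to different unordered pairs $\{i,i'\}$ are uncorrelated. Put $S_{ij}=\E\,G_{ij}^\top G_{ij}$ and $S_j=\sum_iS_{ij}$. The Frobenius norm then satisfies
\[
\E\|J_j\|_F^2\le2\sum_{i\ne i'}\tr(S_{ij}S_{i'j})\le2\|S_j\|\tr S_j .
\]
The second bound in~\eqref{eq:V} gives $\|S_j\|\le6\eta_j/n$. The first, at level $0$, gives $\tr S_j\le\sum_i\E\|\Xi_i\pp_{<j}\|_F^2\le Cd_j\Lambda/n$. Since $\eta_jd_j\Lambda=\rho_j^2$, it follows that $\E\|J_j\|\le C\rho_j/n$.

Finally $\sum_j\rho_j=2\Lambda$, so $\E\|G\|^2\le C\Lambda/n$. Together with Step 3, this proves the lemma.
\end{proof}

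\subsection{Proof of Theorem~\ref{thm:upper}}

Put $u=\log(3/\alpha)$ and $\omega=\sqrt{(\Lambda+\Delta u)/n}$. By enlarging the constant in the theorem, we can make $\omega/\eps$ as small as we wish and ensure that Lemma~\ref{lem:quota} applies.

First apply Lemma~\ref{lem:matrix} with $F=F_1$, $\|f\|^2=\cE(f)$, $\nu=Q$, $\Psi(f,h)=\frac12\nabla f\nabla h$ and $\phi_{f,h}=0$. Its hypotheses are immediate. With probability at least $1-\alpha/3$,
\begin{equation}\label{eq:sym}
\big|\tfrac12(F_1-Q)[\nabla f\nabla h]\big|\le C\omega\sqrt{\cE(f)\cE(h)}\qquad\text{for all }f,h\in\cH .
\end{equation}

Condition on a value of $F_1$ satisfying~\eqref{eq:sym}. Now take $\langle f,h\rangle=\frac12F_1[\nabla f\nabla h]$ and $\nu=Q+F_1$. Then $\frac12\cE(f)\le\|f\|^2\le\frac32\cE(f)$. So the conditions on the inner product and on $\nu$ hold, and $\theta$ is well defined. Define $\phi_{f,h}\in\cH$ and $\Psi$ by
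\[
F_1[\nabla\phi_{f,h}\nabla\psi]=F_1[\bar f\,\nabla h\,\nabla\psi]\quad(\psi\in\cH),\qquad
\Psi(f,h)=\bar f\,\nabla h-\nabla\phi_{f,h}.
\]
Thus $\nabla\phi_{f,h}$ is the $L^2(F_1)$ projection of $\bar f\nabla h$ onto gradients. Since $\bar f\nabla h+\bar h\nabla f=\nabla(fh)$, we have $\phi_{f,h}+\phi_{h,f}=fh$, and every $\Psi_e$ is antisymmetric.

Hypothesis (ii) is clear, and (iii) follows from the Cauchy--Schwarz inequality. For (i), note that
$Q[(\nabla\phi_{f,h})^2]\le2F_1[(\nabla\phi_{f,h})^2]\le2F_1[\bar f^2(\nabla h)^2]$. Hence
\[
Q[\Psi(f,h)^2]\le2Q[\bar f^2(\nabla h)^2]+4F_1[\bar f^2(\nabla h)^2]\le2\Gamma(f,h).
\]
Lemma~\ref{lem:matrix} with $F=F_2$ gives, with conditional probability at least $1-\alpha/3$,
\begin{equation}\label{eq:anti}
\big|(F_2-Q)[\Psi(f,h)]\big|\le C\omega\sqrt{\cE(f)\cE(h)}\qquad\text{for all }f,h\in\cH .
\end{equation}

By the definitions of $\phi_{f,h}$ and $\theta$, we have
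$F_1[\bar f\nabla h\nabla\theta]=F_1[\nabla\phi_{f,h}\nabla\theta]=F_2[\nabla\phi_{f,h}]$.
Also $Q[\nabla\phi_{f,h}]=0$. So~\eqref{eq:L} and~\eqref{eq:est} give
\[
f^\top(\hat L-L)h=\tfrac12(F_1-Q)[\nabla f\nabla h]-(F_2-Q)[\Psi(f,h)].
\]
By Lemma~\ref{lem:quota}, \eqref{eq:sym} and~\eqref{eq:anti}, with probability at least $1-\alpha$ the quotas are filled and
\begin{equation}\label{eq:Lerr}
|f^\top(\hat L-L)h|\le\tfrac\eps2\sqrt{\cE(f)\cE(h)}\qquad\text{for all }f,h\in\cH .
\end{equation}
In particular $h^\top\hat Lh\ge\cE(h)/2$, so $\hat L$ is invertible.

Fix $a$, and put $h=L^{-1}a$, $h^*=L^{-\top}a$ and $\hat h=\hat L^{-1}a$. Then $\cE(h)=\cE(h^*)=a^\top L^{-1}a$ and $L(\hat h-h)=(L-\hat L)\hat h$. Multiplying this identity by $(\hat h-h)^\top$ and using~\eqref{eq:Lerr} gives $\cE(\hat h-h)^{1/2}\le\frac\eps2\cE(\hat h)^{1/2}$. Hence $\cE(\hat h)^{1/2}\le2\cE(h)^{1/2}$. Multiplying it by $h^{*\top}$ instead gives
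\[
|a^\top(\hat L^{-1}-L^{-1})a|=|h^{*\top}(L-\hat L)\hat h|\le\eps\,a^\top L^{-1}a .
\]
By~\eqref{eq:sigma}, this is~\eqref{eq:acc}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

A \emph{network} is a quadratic form $\cD(f)=\sum_ec_e(\nabla_ef)^2$, where $e$ runs over the edges of a connected multigraph, $c_e>0$, and $\nabla_ef$ is the difference of $f$ across $e$. The form $\cE$ is a network with $c_{\{x,y\}}=\mu_x\bar P_{xy}$. Throughout this proof, $\kappa,\Delta,\Lambda$ and $\tc$ refer to the given chain $P$.

The next lemma is a known consequence of (F5); compare~\cite{FY}. We include the proof.

\begin{lemma}\label{lem:sparse}
There is an absolute constant $\beta\in(0,1)$ with the following property. For every network $\mathcal G$, with effective resistance $r_{\mathcal G}$, there is a network $\cD$ on the same vertices such that $\mathcal G/2\le\cD\le\mathcal G$ and $c_e=\beta/r_{\mathcal G}(e)$ for every edge $e$ of $\cD$.
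\end{lemma}

\begin{proof}
Choose an absolute $j_0\ge8$ such that both products $\prod_{j>j_0}(1\pm8\cdot2^{-j/2})$ lie in $[0.9,1.1]$. For a large $J>j_0$, replace each edge of $\mathcal G$ by parallel edges of conductance $2^{-J}/r_{\mathcal G}(e)$, rounding their number down. The resulting form lies between $0.9\,\mathcal G$ and $\mathcal G$.

Suppose the current form is at least $\mathcal G/2$ and has conductances $2^{-j}/r_{\mathcal G}(e)$. Use it as an inner product on functions modulo constants. The vectors representing $f\mapsto\sqrt{c_e}\,\nabla_ef$ satisfy the hypothesis of (F5) with $\omega=2^{1-j}$. Keep one of the two sets of edges and double its conductances. The new form lies between $1-8\cdot2^{-j/2}$ and $1+8\cdot2^{-j/2}$ times the old one.

Do this for $j=J,\dots,j_0+1$. Every form obtained lies between $0.81\,\mathcal G$ and $1.1\,\mathcal G$. Dividing the last one by $1.1$ proves the lemma with $\beta=2^{-j_0}/1.1$.
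\end{proof}

We take $\eps_0\le\beta/16$. A network $\cD$ on $A$ with $\cE/8\le\cD\le\cE/2$ defines a reversible chain, which crosses an edge $e$ from its endpoint $x$ with probability $c_e/\mu_x$ and otherwise stays put. Since $\cD(\one_x)\le\mu_x/2$, its holding probabilities are at least $1/2$. It belongs to $\cN(P)$, and its commute times lie between $2\kappa$ and $8\kappa$. Such chains have the following separation property.
\begin{quote}
(S) If $\cD_2(f)=\cD_1(f)+s(\nabla_ef)^2/\kappa(e)$ with $s\ge2\eps$, then no matrix is $\eps$-accurate for both chains.
\end{quote}
Indeed, by~\eqref{eq:sigma} and inversion, a common $\eps$-accurate matrix would force $\cD_2\le\frac{1+\eps}{1-\eps}\cD_1$. But the maximizer $f$ in~\eqref{eq:kappa} has $\cD_2(f)=\cD_1(f)+s\cE(f)\ge(1+4\eps)\cD_1(f)$.

\medskip\noindent\emph{The term $\Lambda/\eps^2$.}
Take $B\subseteq A$ with $b=|B|\ge2$, and let $r=\min_{x\ne y\in B}\kappa(x,y)$. Minimizing $\cE$ over the values outside $B$ gives the reduced network on $B$, which is at most $\cE$ and has the same effective resistances. Apply Lemma~\ref{lem:sparse} to it. The resulting network $\cD\le\cE$ has $m\ge b-1$ edges, each with $c_e=\beta/\kappa(e)\le1/r$. Put $\vartheta=16\eps/\beta\le1$ and
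\[
\cD_0=\frac{\cE+\cD}8,\qquad\cD_e(f)=\cD_0(f)+\frac\vartheta8c_e(\nabla_ef)^2 .
\]
These forms lie between $\cE/8$ and $3\cE/8$. Let $\mathbb P_0$ and $\mathbb P_e$ be the laws of their trajectories up to time $n$. By (S), the event that the estimate is $\eps$-accurate for $\cD_0$ has probability at least $1-\alpha$ under $\mathbb P_0$ and at most $\alpha$ under each $\mathbb P_e$.

Realize these chains as follows, with one coin for each edge of $\cD$. From $x$, move to $y$ with probability $\bar P_{xy}/8$. With probability $c_e/(4\mu_x)$, select the edge $e\ni x$ of $\cD$, toss its coin, and cross it on heads. Otherwise stay at $x$. Fair coins give $\mathbb P_0$. Giving coin $e$ heads probability $(1+\vartheta)/2$ gives $\mathbb P_e$. By~\eqref{eq:mean}, the expected number of tosses of coin $e$ under $\mathbb P_e$ is at most $(n+8\Delta)/(2r)$.

Let $k=\lfloor10(n+8\Delta)/r\rfloor$, and let $\tilde{\mathbb P}_e$ be the law obtained when only the first $k$ tosses of coin $e$ are biased. By Markov's inequality, it is within $1/20$ of $\mathbb P_e$ in total variation. The likelihood ratios of the first $k$ tosses of different coins are independent when all coins are fair. So the chi-square divergence of $m^{-1}\sum_e\tilde{\mathbb P}_e$ from $\mathbb P_0$ is at most $\{(1+\vartheta^2)^k-1\}/m$.

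If $\vartheta^2k\le(\log b)/100$, this divergence is at most $(b^{1/100}-1)/(b-1)\le1/100$. Then $m^{-1}\sum_e\mathbb P_e$ is within $1/10$ of $\mathbb P_0$ in total variation, which contradicts $1-2\alpha\ge3/4$. Hence $n+8\Delta\ge c\,r(\log b)/\eps^2$. Maximizing over $B$, and decreasing $\eps_0$ if necessary, we obtain
\begin{equation}\label{eq:low1}
n\ge c\Lambda/\eps^2\ge\Delta .
\end{equation}

\medskip\noindent\emph{The term $\Delta\log(1/\alpha)/\eps^2$.}
In the same construction, let $B$ be a pair with $r=\Delta$, and fix an edge $e$. Each biased toss contributes at most $\vartheta^2$ to the Kullback--Leibler divergence. By the chain rule and~\eqref{eq:low1},
\[
\mathrm{KL}(\mathbb P_e\,\|\,\mathbb P_0)\le\vartheta^2\frac{n+8\Delta}{2\Delta}\le\frac{5\vartheta^2n}\Delta .
\]
The Bretagnolle--Huber inequality gives $2\alpha\ge\frac12e^{-\mathrm{KL}}$. As $\alpha\le1/8$, it follows that $n\ge c\Delta\log(1/\alpha)/\eps^2$.

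\medskip\noindent\emph{The term $\tc$.}
Let $C_1$ be a large absolute constant. By~\eqref{eq:low1}, we may assume that $\tc\ge C_1\Lambda$. Suppose for a contradiction that $n\le\tc/C_1$. Let $\cD$ now be the network obtained by applying Lemma~\ref{lem:sparse} to $\cE$. For a vector $s=(s_e)$ with entries in $\{1/4,1/2\}$, put $\cD_s(f)=\sum_es_ec_e(\nabla_ef)^2$. This form lies between $\cE/8$ and $\cE/2$. We claim that for every $s$,
\begin{equation}\label{eq:miss}
\Pr\nolimits_s\{\text{some edge of $\cD$ has neither endpoint among }W_0,\dots,W_n\}\ge0.9 .
\end{equation}

We first count edges, using the sets $A_j$ and radii $\rho_j$ from the proof of Lemma~\ref{lem:matrix}. Assign each edge $e=\{x,y\}$ with $\kappa(e)\ge25\rho_j$ to a pair $x',y'\in A_j$ with $\kappa(x,x')\le\rho_j$ and $\kappa(y,y')\le\rho_j$. Let $f$ be a maximizer in~\eqref{eq:kappa} for that pair. Then
\[
|\nabla_ef|\ge\sqrt{\kappa(x',y')}-2\sqrt{\rho_j}\ge\sqrt{\kappa(e)}-4\sqrt{\rho_j}\ge\sqrt{\kappa(e)}/5 .
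\]
So $e$ contributes at least $\beta/25$ to $\cD(f)\le1$, and each pair receives at most $25/\beta$ edges. Thus at most $C2^{2^{j+1}}$ edges satisfy $25\rho_j\le\kappa(e)<50\rho_j$. Every edge lies in one of these classes.

Let $\varphi$ be the free field of $\cD_s$. In class $j$ we have $\var(\nabla_e\varphi)\le400\rho_j$, so
\[
\Pr\Big\{\max_e|\nabla_e\varphi|>v\sqrt\Lambda\Big\}\le C\sum_{j\ge0}2^{2^{j+1}}\exp(-v^22^j/800)\le0.01
\]
for a large absolute $v$. By (F1) and Gaussian concentration, $\min_x\varphi_x\le-c\sqrt{\tc}+C\sqrt\Delta$ with probability at least $0.99$. Consider any edge at the minimizing state. If $C_1$ is large, then with probability at least $0.98$ both its endpoints satisfy $\varphi\le-\sqrt{2z}$. Here $z=c_2\tc$, and $c_2>0$ does not depend on $C_1$.

The event that some edge has zero local time at both endpoints is decreasing. By (F6), it has probability at least $0.98$ at the moment when the local time at $\delta$ reaches $z$. By~\eqref{eq:mean}, the local time at $\delta$ accumulated during the sojourns at $W_0,\dots,W_n$ has mean at most $n+1+8\Delta\le10\tc/C_1$. For large $C_1$, it is less than $z$ with probability at least $0.98$. This proves~\eqref{eq:miss}.

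Now draw $s$ uniformly. For each trajectory in the event~\eqref{eq:miss}, fix an edge $e$ with both endpoints unvisited. The probability of that trajectory involves only the rows of visited states, so it does not depend on $s_e$. Since $\beta/4\ge2\eps$, (S) shows that the estimate fails for at least one of any two vectors $s$ differing only at $e$. The average failure probability is therefore at least $0.45>\alpha$, a contradiction. Hence $n\ge c\,\tc$, and the three bounds together prove the theorem.\qed

\subsection{Proof of Corollary~\ref{cor:hot}}

Put $d=K-1$. The vectors $U_r=\sqrt{\mu_\delta}\,\Sigma^{-1/2}Y_r$ are independent and centered, with identity covariance. They are independent of $\hat\Sigma_n$ by the strong Markov property.

Since $\Delta\le\Lambda\le C\tc=o(n)$, Theorem~\ref{thm:upper} and~\eqref{eq:nondeg} show that $D=\Sigma^{1/2}\hat\Sigma_n^{-1}\Sigma^{1/2}-I$ tends to zero in operator norm, in probability. Let
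\[
S=\frac1{R\sqrt d}\sum_{r\ne s}U_r^\top U_s .
\]
Given $\hat\Sigma_n$, the difference $(T_n^2-d)/\sqrt d-S$ has second moment at most $2\|D\|_F^2/d\le2\|D\|^2$. So it tends to zero in probability.

We next bound the fourth moments of a tour. Fix $a$, put $h=L^{-1}a$, and let $\tau=\min\{t\ge1:W_t=\delta\}$. For the chain started at $\delta$, the tour sum is the martingale sum $N=\sum_{t<\tau}\xi_t(h)$. Its predictable variation is $\Theta=\sum_{t<\tau}v_h(W_t)$, and $\E N^2=\E\Theta=a^\top\Sigma a/\mu_\delta$.

From any initial state $y$, \eqref{eq:mean} gives $\E_y\ell_x(\tau)\le1/\mu_\delta+\Delta\le2\Delta$. Hence $\E_y\Theta\le2\Delta\,a^\top\Sigma a$. Expanding the square and using the Markov property,
\[
\E\Theta^2\le2\,\E\Theta\cdot\max_y\E_y\Theta\le4\Delta\mu_\delta(\E N^2)^2 .
\]
Moreover, $\xi_t(h)^2\le\Delta\cE(h)\le\Delta(1+1/\lambda)\,a^\top\Sigma a$. Rosenthal's inequality, $\E N^4\le C\{\E\Theta^2+\E\sum_{t<\tau}\xi_t(h)^4\}$, now gives
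\[
\E(v^\top U_1)^4\le\varkappa|v|^4\quad(v\in\R^d),\qquad\varkappa=C(1+1/\lambda)\Delta\mu_\delta .
\]
As $\Delta\mu_\delta\ge1$, we may take $\varkappa\ge3$. Also $\varkappa/R\le C(1+1/\lambda)\Delta/n\to0$, and in particular $R\to\infty$.

Following Lindeberg's method, replace the $U_r$ one at a time by independent standard Gaussian vectors. At the $r$th replacement, the part of $S$ involving the $r$th vector is $\zeta=2U_r^\top H/(R\sqrt d)$, where $H$ is the sum of the other vectors. Its first two conditional moments do not change. Once $\varkappa\le R$, we have $\E|H|^2\le Rd$ and
\[
\E|H|^4\le d\sum_{l=1}^d\E H_l^4\le d^2(3R^2+R\varkappa)\le4d^2R^2 .
\]
Both before and after the replacement, therefore, $\E\zeta^2\le4/R$ and $\E\zeta^4\le64\varkappa/R^2$. Hence $\E|\zeta|^3\le16\sqrt\varkappa\,R^{-3/2}$. By Taylor's theorem, the $R$ replacements change $\E\psi(S)$ by at most $C\|\psi'''\|_\infty\sqrt{\varkappa/R}$, for any smooth bounded $\psi$.

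For Gaussian vectors,
\[
S=\frac{|R^{-1/2}\sum_rU_r|^2-d}{\sqrt d}-\frac{R^{-1}\sum_r|U_r|^2-d}{\sqrt d}.
\]
The first term has the law of $(\chi_d^2-d)/\sqrt d$, and the second is centered with variance $2/R\to0$. The distribution functions of $(\chi^2_d-d)/\sqrt d$, $d\ge1$, are uniformly equicontinuous, because each is uniformly continuous and they converge uniformly to the normal one. Taking for $\psi$ the translates of a smooth approximation to a step function completes the proof.\qed

\end{document}
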